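# Choosing the proxy matrix after seeing the data in linear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Li (2012) replace the unknown covariance matrix of the random effects by a proxy, which may be any pre-specified matrix within a logarithmic factor of the truth. We ask how far the results can be moved by choosing the proxy after seeing the data. Suppose that there are $q$ random effects, $m\le q$ observations per subject and $n$ observations in all. Let the proxy range over all matrices between a valid covariance bound and $\kappa$ times that bound. We prove that the expected maximum of a standardized estimation error is at most a constant times $\{qm\log\min(\kappa,n)\}^{1/2}$, for every design and any number of fixed effects. This order is attained for all $q\ge2$ once there are enough subjects. The cost of searching over the $q(q+1)/2$ entries of the proxy is thus governed by $qm$. We deduce an oracle property that holds for all proxies simultaneously, and show that the larger regularization parameter it requires is necessary in the worst case. We also treat diagonal proxies, for which the search is much cheaper, and exact standard errors, for which it can be much more expensive.

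*Key words:* Gaussian width, linear mixed effects models, oracle property, proxy matrix, simultaneous inference.

## 1. Introduction

Linear mixed effects models [Laird and Ware (1982)] describe repeated measurements through population coefficients and subject-specific deviations. The covariance matrix of the deviations determines how the observations should be weighted. It is hard to estimate when there are many random effects and few observations per subject, so high-dimensional procedures often work with a substitute for it.

Fan and Li (2012) introduce such a proxy matrix into a penalized profile likelihood. Under design and signal conditions, they prove selection consistency for any pre-specified proxy that lies between a constant multiple and a $\log n$ multiple of the truth. Bradic, Claeskens and Gueuning (2020) use a fixed proxy for testing. Li, Cai and Li (2022) and Yue, Lila and Shojaie (2024) develop estimation and inference with multiples of the identity. Ghosh and Thoresen (2026) study screening under a consistency condition on the proxy. When the weights depend on the data, their effect is usually handled by an expansion for a particular estimator [Kackar and Harville (1984)] or by sample splitting [Young and Shah (2024)]. Berk et al. (2013) protect inference against an arbitrary choice of regressors, and Vesely and Andreella (2026) consider collections of mixed model specifications. These works do not quantify the effect of an arbitrary choice of proxy.

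In this paper, we determine that effect up to an absolute constant. The question arises whenever an analyst tries several proxies or tunes one on the same responses. Following Berk et al. (2013), we study the largest standardized error over all permitted choices. For bounded cluster sizes and a bounded range of proxies, counting the entries of the proxy gives a bound of order $q$. We show that the correct order is $\sqrt q$, and we find its exact dependence on the cluster size and on the range. The upper bound holds for arbitrary fixed designs and covers predictions of random effects as well.

The proof writes the weights belonging to a proxy as an exact series of averages of weights belonging to simulated proxies. It combines three known ideas:

- Gaussian dimension reduction [Johnson and Lindenstrauss (1984)].
- Multilevel telescoping with cancellation of the linear term [Blanchet and Glynn (2015)].
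- The change of measure used in PAC-Bayesian bounds [Audibert and Catoni (2011), Zhivotovskiy (2024)].

Wishart resampling is also used for bias reduction by Koltchinskii (2021). What lets us avoid any dependence on the design is a dimension-free bias inequality for generalized least squares, Lemma 1 below.

Section 2 gives the uniform bound and its converse. Section 3 applies them to the selection of fixed effects. Section 4 contains some discussion, and Section 5 the proofs.

## 2. Estimation with a data-dependent proxy matrix

For subjects $i=1,\dots,N$, let
$$y_i=X_i\beta+Z_i\gamma_i+\varepsilon_i ,$$
where $y_i\in\mathbb R^{n_i}$, the designs $X_i$ and $Z_i$ are fixed, and the vectors $\gamma_i\sim N_q(0,G)$ and $\varepsilon_i\sim N(0,\sigma^2I)$ are independent. In stacked form, $y=X\beta+\eta$ with $\eta=Z\gamma+\varepsilon$ and $Z=\operatorname{diag}(Z_1,\dots,Z_N)$.

Put $n=\sum_i n_i\ge2$, and let $m\in\{1,\dots,q\}$ be an upper bound on the ranks of the $Z_i$. One may always take $m=\min(\max_in_i,q)$. Inequalities between symmetric matrices are in the positive semidefinite order. The letters $c,C,c_0,C_0$ denote positive absolute constants, and the first two may change from line to line.

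### 2.1. Admissible proxies

**Condition 1.** We have $\sigma^2\le1$ and $G\le M_0$ for a positive definite matrix $M_0$. For some $\kappa\in[2,\infty]$, the proxy belongs to
$$\mathcal A_\kappa=\{M:\ M_0\le M\le\kappa M_0\},$$
where $\kappa=\infty$ means that there is no upper restriction.

For $\sigma=1$, Condition 2(B) of Fan and Li (2012) with their constant $c_1=1$ is the case $M_0=G$, $\kappa=\log n$. For $c_1>1$, divide $y$ by $\sqrt{c_1}$ and take $\kappa=c_1^2\log n$. Condition 1 also allows a singular $G$.

Assume in this section that $X$ has full column rank. With $\mathcal M=I_N\otimes M$ and $P_M=(I+Z\mathcal MZ^T)^{-1}$, define
$$\hat\beta_M=(X^TP_MX)^{-1}X^TP_My,\qquad \hat\gamma_M=\mathcal MZ^TP_M(y-X\hat\beta_M).$$
These are the unpenalized profile likelihood estimate and restricted posterior mode of Fan and Li (2012). Fix a target $\theta=\psi^T\beta+\omega^T\gamma$ with $(\psi,\omega)\neq0$, and put $\hat\theta_M=\psi^T\hat\beta_M+\omega^T\hat\gamma_M$.

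Let $\mathrm{se}_M^2$ be the mean squared error that $\hat\theta_M$ would have if $G=M$ and $\sigma=1$. When $\omega=0$, this is $\psi^T(X^TP_MX)^{-1}\psi$. Set
$$T_M=(\hat\theta_M-\theta)/\mathrm{se}_M .$$
For each fixed $M\in\mathcal A_\kappa$, the variable $T_M$ is centered normal with variance at most one.

### 2.2. A uniform bound and its converse

**Theorem 1.** *Under Condition 1, for every design and every target,*
$$E\sup_{M\in\mathcal A_\kappa}|T_M|\le B_n:=C_0\{qm\log\min(\kappa,n)\}^{1/2}.\tag{1}$$
*Moreover, $P(\sup_{M\in\mathcal A_\kappa}|T_M|>B_n+t)\le e^{-t^2/2}$ for all $t>0$.*

Thus the intervals $\hat\theta_M\pm\{B_n+\sqrt{2\log(1/\alpha)}\}\,\mathrm{se}_M$ all contain $\theta$ with probability at least $1-\alpha$. They remain valid however the proxy is picked from $\mathcal A_\kappa$. The number of columns of $X$ does not enter (1). The proof also gives the explicit bound $21\{q(m+2)\log\kappa\}^{1/2}$.

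**Theorem 2.** *Let $q\ge2$, $1\le m\le q$ and $2\le\kappa<\infty$, and take $\sigma=1$ and $G=M_0=I_q$. There is a design with one fixed effect $\theta=\beta$, with $n_i=m$, $\|Z_i\|_2\le1$ and $N\le Cqm^2\kappa$, and there is a compact set $\mathcal B\subset\mathcal A_\kappa$, such that*
$$E\max_{M\in\mathcal B}|T_M|\ge c_0(qm\log\kappa)^{1/2}.$$
*On $\mathcal B$, the standard error $\mathrm{se}_M$ varies by a factor of at most two.*

We can apply Theorem 2 with $\min(\kappa,\sqrt n)$ in place of $\kappa$ and add subjects whose covariates vanish. It follows that, for $N\ge Cq^2m^5$ subjects with $m$ observations each,
$$\sup_{\text{designs}}\ E\sup_{M\in\mathcal A_\kappa}|T_M|\ \asymp\ \{qm\log\min(\kappa,n)\}^{1/2},$$
uniformly in $q\ge2$, $m\le q$ and $\kappa\in[2,\infty]$. For the class of Fan and Li (2012), the order is $(qm\log\log n)^{1/2}$.

### 2.3. Choice of proxy class and standard error

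Fan and Li (2012) recommend ignoring the correlations among random effects. Doing so removes the factor $m$ from (1) and replaces the logarithm by an iterated logarithm.

**Proposition 1.** *Assume Condition 1 with $M_0=I_q$ and $\kappa<\infty$. The expected supremum of $|T_M|$ over the diagonal members of $\mathcal A_\kappa$ is at most $C\{q\log\log(e\kappa)\}^{1/2}$. For $q\ge2$, this order is attained by a design with $n_i=1$. Over multiples of the identity, the expected supremum is at most $C\{\log\log(e\kappa)\}^{1/2}$.*

The last statement explains why Theorem 2 excludes $q=1$.

Since $\mathrm{se}_M$ is conservative, one may prefer the exact standard deviation $\mathrm{sd}_M$ of $\hat\theta_M-\theta$ for fixed $M$. This is the quantity that a sandwich estimator targets. Put $\tilde T_M=(\hat\theta_M-\theta)/\mathrm{sd}_M$.

**Proposition 2.** *If $\sigma=1$, $G=M_0$ and $\kappa<\infty$, then $E\sup_{\mathcal A_\kappa}|\tilde T_M|\le C(qm\kappa\log\kappa)^{1/2}$. For $2\le m\le q$, there is a design with $n_i=m$ for which*
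$$E\sup_{M\in\mathcal A_\kappa}|\tilde T_M|\ge c\{q\min(m\kappa,q)\}^{1/2}.$$

Hence, as long as $m\kappa\le q$, exact standard errors turn the logarithmic dependence on $\kappa$ into a polynomial one.

## 3. Selecting fixed effects with a data-dependent proxy matrix

Now let $X=(X_1,X_2)$ have $d$ columns $x_j$ of norm $\sqrt n$, with $d>n$ allowed. The true vector is $\beta=(\beta_1^T,0^T)^T$, the matrix $X_1$ has full column rank $s$, and $a>0$ is the smallest absolute entry of $\beta_1$. The criterion of Fan and Li (2012) is
$$L_M(b)=\tfrac12(y-Xb)^TP_M(y-Xb)+n\sum_{j=1}^dp_\lambda(|b_j|).$$

### 3.1. Simultaneous model selection consistency

Write $A_M=X_1^TP_MX_1$. For $\alpha\in(0,1)$, let $t_n=B_n+\sqrt{2\log(d/\alpha)}$.

**Condition 2.** (A) The penalty $p_\lambda$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $p_\lambda(0)=0$. On $[a/2,\infty)$, its derivative is Lipschitz with a constant smaller than $\Lambda_{\min}(A_M)/n$.

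(B) It holds that
$$\delta_M:=t_n\max_j\{(A_M^{-1})_{jj}\}^{1/2}+n\|A_M^{-1}\|_\infty\,p_\lambda'(a/2)<a/2,$$
$$t_n/\sqrt n+\|X_2^TP_MX_1A_M^{-1}\|_\infty\,p'_\lambda(a/2)<p'_\lambda(0+).$$

These are finite-sample forms of the signal strength, curvature and irrepresentability conditions of Fan and Li (2012). The only change is the term $B_n$ in $t_n$.

**Theorem 3.** *Assume Condition 1. With probability at least $1-\alpha$, the following holds for all pairs $(M,p_\lambda)$ that satisfy $M\in\mathcal A_\kappa$ and Condition 2: the criterion $L_M$ has a strict local minimizer with*
$$\hat\beta_2=0\quad\text{and}\quad\|\hat\beta_1-\beta_1\|_\infty\le\delta_M .$$

Consider the SCAD penalty, for which $p'_\lambda(0+)=\lambda$ and $p'_\lambda$ vanishes on $[3.7\lambda,\infty)$. If $a\ge7.4\lambda$, Condition 2 asks only that $\sqrt n\lambda>t_n$ and that $a$ exceed $2t_n$ standard errors. For $\kappa=\log n$, the growth condition $\log d=o(n\lambda^2)$ of Fan and Li (2012) is therefore replaced by
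$$\log d+qm\log\log n=o(n\lambda^2).$$
If $qm\log\kappa=o(\log d)$ and $\alpha$ is fixed, then $t_n\sim\sqrt{2\log d}$, so the choice of proxy costs nothing to first order.

### 3.2. Choice of regularization parameter

The additional term cannot be reduced, even with two covariates.

**Theorem 4.** *Let $q,m,\kappa,\sigma,G,M_0$ be as in Theorem 2, and use the SCAD penalty. There is a design with $n_i=m$, $N\le Cqm^2\kappa$, $d=2$ and $s=1$ for which the following holds for every value of $\beta_1$. With probability at least $1-2\kappa^{-cqm}$, there is an $M\in\mathcal A_\kappa$ such that, for all*
$$\lambda\le c\,(qm\log\kappa/n)^{1/2},$$
*the criterion $L_M$ has no local minimizer with $\hat\beta_2=0$ and $|\hat\beta_1|\ge3.7\lambda$.*

For any one proxy fixed in advance, the score of the noise covariate has variance at most $n$. Such a minimizer then exists with probability tending to one, provided that $\sqrt n\lambda\to\infty$ and the signal is strong enough. So in the range $1\ll n\lambda^2\ll qm\log\kappa$, each admissible proxy succeeds with high probability, while with high probability some admissible proxy fails.

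## 4. Discussion

Each subject depends on the proxy only through an $m\times m$ compression of it. A number of simulated random effect vectors proportional to $m$ determines a typical compression up to a constant factor, and these vectors have order $qm$ coordinates. Theorem 1 shows that this count is correct, although the approximation is poor for some subjects and the fixed effects couple all subjects together.

The constants have not been optimized, and the lower bounds concern the least favorable design, so a particular design may allow shorter intervals. The two bounds in Proposition 2 differ by a factor $\sqrt{\log\kappa}$ when $m\kappa\le q$, and we have not closed this gap. Theorem 1 covers linear functions of the posterior mode, but we have not treated the group-penalized selection of random effects.

## 5. Proofs

We use Gaussian concentration, the inequalities of Dudley and Sudakov, and the usual norm bounds for random matrices; see Vershynin (2018). Write $\|u\|_H=(u^THu)^{1/2}$.

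**Lemma 1.** *Let $\mathcal U$ be an affine subspace of a Euclidean space. For $H>0$, let $u(H)$ minimize $\|u\|_H$ over $\mathcal U$. If a random positive definite matrix $H'$ satisfies*
$$EH'=H,\qquad E(H')^{-1}\le(1+\epsilon)H^{-1},\tag{2}$$
*then $\|Eu(H')-u(H)\|_H\le\epsilon\|u(H)\|_H$.*

*Proof.* We may assume that $\mathcal U$ is not a single point. Let the columns of $F$ be a basis of its direction space. Put $Q=F(F^THF)^{-1}F^T$, and define $Q'$ from $H'$ in the same way. Then $0\le Q\le H^{-1}$ and $0\le Q'\le(H')^{-1}$.

Write $u=u(H)$ and $D=H'-H$. Since $F^THu=0$ and $Q'=Q-QDQ'$,
$$u(H')-u=-Q'Du=-QDu+QDQ'Du.\tag{3}$$
Taking expectations gives $Eu(H')-u=QSu$, where
$$0\le S=E(DQ'D)\le E\{D(H')^{-1}D\}=H\,E\{(H')^{-1}\}H-H\le\epsilon H.$$
Thus $\|H^{1/2}QH^{1/2}\|_2\le1$ and $\|H^{-1/2}SH^{-1/2}\|_2\le\epsilon$, which proves the claim. ∎

**Lemma 2.** *Let $K>0$ be $k\times k$, and let $r>k+1$. Then $H=K+S$ and $H'=K+S'$ satisfy (2) in each of the following cases.*

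*(a) $S>0$, $S'$ is the average of $r$ outer products of independent $N(0,S)$ vectors, and $\epsilon=(k+1)/(r-k-1)$.*

*(b) $S=AA^T/(2r)$ and $S'=AOO^TA^T/r$, where $A$ is a fixed $k\times2r$ matrix of rank $k$ and $O$ is uniform among $2r\times r$ matrices with orthonormal columns, and $\epsilon=(k+1)/\{2(r-k-1)\}$.*

*Proof.* In both cases $ES'=S$. We claim that $E(S')^{-1}=(1+\epsilon)S^{-1}$. In (a), this is the inverse Wishart mean. In (b), rotation invariance gives $E(AOO^TA^T)^{-1}=\nu(AA^T)^{-1}$, with $\nu$ depending only on $k$ and $r$. Averaging over a standard Gaussian $A$ shows that $\nu=(2r-k-1)/(r-k-1)$, which gives the claim.

The map $T\mapsto(K+T^{-1})^{-1}=K^{-1}-K^{-1}(K^{-1}+T)^{-1}K^{-1}$ is operator concave. Jensen's inequality at $T=(S')^{-1}$ yields
$$E(K+S')^{-1}\le\{K+S/(1+\epsilon)\}^{-1}\le(1+\epsilon)(K+S)^{-1}.\qquad∎$$

**Lemma 3.** *Let $v:\mathbb R^p\to\mathbb R^k$, $p\ge2$, be a polynomial map of degree at most $\delta\ge1$, and let $g\sim N(0,I_k)$. Then*
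$$E\sup_{z:\,v(z)\ne0}\{g^Tv(z)\}^2/\|v(z)\|_2^2\le Cp\log(2k\delta).$$

*Proof.* A family of $J$ polynomials of degree at most $\delta'$ in $p$ variables has at most $(50J\delta')^p$ sign patterns in $\{-,0,+\}^J$ [Warren (1968), Pollack and Roy (1993)]. The signs of $v_i$ and of $k^2v_i^2-j^2\|v\|_2^2$, for $1\le i,j\le k$, determine each coordinate of $v/\|v\|_2$ to within $1/k$. So these unit vectors have a $k^{-1/2}$-net with at most $(200k^2\delta)^p$ points. The expectation is therefore at most $2E\max_{e\in\text{net}}(g^Te)^2+2E\|g\|_2^2/k$, which has the stated order. ∎

### 5.1. Proof of Theorem 1

*Step 1: a minimum norm problem.* Split $\omega$ into subject blocks $\omega_i$. Let the columns of $E_i$ be an orthonormal basis of the span of $\omega_i$ and the rows of $Z_i$. This space has dimension at most $\min(m,n_i)+1$. Define
$$H(M)=\operatorname{diag}(I_n,E_1^TME_1,\dots,E_N^TME_N),\qquad\xi=(\varepsilon,E_1^T\gamma_1,\dots,E_N^T\gamma_N),$$
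$$\mathcal U=\big\{\big(w,\,E_1^T(Z_1^Tw_1-\omega_1),\dots,E_N^T(Z_N^Tw_N-\omega_N)\big):X^Tw=\psi\big\}.$$
The vector $\xi$ has dimension at most $3n$, and $\operatorname{cov}(\xi)\le H(M_0)$.

If $u\in\mathcal U$ corresponds to $w$, then $w^Ty-\theta=u^T\xi$. When $G=M$ and $\sigma=1$, $\hat\theta_M$ is the best linear unbiased predictor of $\theta$ [Henderson (1975)]. Hence, with $u_M=u(H(M))$,
$$\hat\theta_M-\theta=u_M^T\xi,\qquad \mathrm{se}_M=\|u_M\|_{H(M)}>0 .$$

*Step 2: simulated proxies.* For a matrix $U$ with $q$ rows and any number $r$ of columns, put
$$H_U=H(M_0/2+UU^T/r),\qquad u_U=u(H_U).$$
Let $\pi_{M,r}$ be the law under which the $r$ columns of $U$ are independent $N(0,M-M_0/2)$. Under this law, $EH_U=H(M)$. For every $U$, we have $H(M_0)\le2H_U$ and $\|u_U\|_{H_U}\le\|u_M\|_{H_U}$. Therefore
$$\tfrac12E\|u_U\|^2_{H(M_0)}\le E\|u_U\|^2_{H_U}\le\mathrm{se}_M^2.\tag{4}$$
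Lemma 2(a), applied to each block, and Lemma 1 show that $Eu_U\to u_M$ as $r\to\infty$.

*Step 3: an exact series.* Let $r_l=2^{l+1}(m+2)$ for $l\ge0$. For $U$ with $r_l$ columns, define
$$D_0(U)=u_U,\qquad D_l(U)=u_U-4^{-l}\sum_{j=1}^{4^l}u_{UO_j}\quad(l\ge1),$$
where the $O_j$ are independent uniform $r_l\times r_{l-1}$ matrices with orthonormal columns. The functions $D_l$ do not depend on $M$.

Let $E_{M,l}$ denote integration over $U\sim\pi_{M,r_l}$ and the $O_j$, with the data held fixed. Since $UO_j\sim\pi_{M,r_{l-1}}$, the following series telescopes, and Step 2 gives
$$u_M=\sum_{l\ge0}E_{M,l}D_l.\tag{5}$$

Fix $l\ge1$ and condition on $U$. Almost surely, every $E_i^TU$ has full row rank. By Lemma 2(b), the pair $H_U$, $H_{UO_1}$ satisfies (2) with $\epsilon=1/\{2(2^l-1)\}\le2^{-l}$. Lemma 1 gives
$$\|E(D_l\mid U)\|_{H_U}\le2^{-l}\|u_U\|_{H_U}.$$
Given $U$, the $4^l$ terms in the average are independent and identically distributed. Adding the squared conditional mean to the conditional variance and using (4), we obtain
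$$E_{M,l}\|D_l\|^2_{H(M_0)}\le(2\cdot4^{-l}+2\cdot4^{-l})\,\mathrm{se}_M^2=4^{1-l}\mathrm{se}_M^2.\tag{6}$$
By (4), this also holds for $l=0$.

For given $U$ and $O_j$, let $\zeta_l$ be $\xi^TD_l$ divided by its standard deviation, with $\zeta_l=0$ if the latter vanishes. The standard deviation is at most $\|D_l\|_{H(M_0)}$. By (5), (6) and the Cauchy–Schwarz inequality,
$$\sup_{M\in\mathcal A_\kappa}|T_M|\le\sum_{l\ge0}2^{1-l}\,Y_l^{1/2},\qquad Y_l=\sup_{M\in\mathcal A_\kappa}E_{M,l}\,\zeta_l^2.\tag{7}$$

*Step 4: two bounds on $EY_l$.* Suppose first that $\kappa<\infty$. For $M\in\mathcal A_\kappa$,
$$M_0/2\le M-M_0/2\le(\kappa-1/2)M_0.$$
Hence the density of $\pi_{M,r}$ relative to $\pi_{\kappa M_0,r}$ is at most $(2\kappa-1)^{qr/2}\le\kappa^{qr}$. By Jensen's inequality,
$$e^{Y_l/4}\le\kappa^{qr_l}\,E_{\kappa M_0,l}\,e^{\zeta_l^2/4}.$$
The expectation of the last factor over $\xi$ is at most $\sqrt2$. Since $r_l\ge6$ and $\kappa\ge2$, we get
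$$EY_l\le4qr_l\log\kappa+2\log2\le4.5\,qr_l\log\kappa .$$
By (7),
$$E\sup_M|T_M|\le6\sum_{l\ge0}2^{-l/2}\{q(m+2)\log\kappa\}^{1/2}\le21\{q(m+2)\log\kappa\}^{1/2}.$$

Next let $\kappa$ be arbitrary. For any $u_0\in\mathcal U$, we have $u_U=u_0-F(F^TH_UF)^{-1}F^TH_Uu_0$, where $F$ is as in Lemma 1 and has at most $n$ columns. By Cramer's rule, $u_U$ is a polynomial map of $U$ divided by a positive polynomial, both of degree at most $2n$.

For fixed $O_j$, the vector $\operatorname{cov}(\xi)^{1/2}D_l(U)$ is thus a positive multiple of a polynomial map of degree at most $2n(4^l+1)$ in $qr_l$ variables. Bound the integral over $U$ by the supremum and apply Lemma 3. This gives $EY_l\le Cqr_l(l+\log n)$, and (7) yields $E\sup_M|T_M|\le C(qm\log n)^{1/2}$.

The two bounds prove (1). Since every $T_M$ has variance at most one, the tail bound follows from Gaussian concentration. ∎

### 5.2. Proof of Theorem 2

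*Step 1: a canonical form.* Let $B_i$ be $m\times q$ matrices with $\|B_i\|_2^2\le1/2$, and let $h_i\in\mathbb R^m$. Put
$$\Sigma_i=(I-B_iB_i^T)^{-1},\qquad Z_i=\Sigma_i^{1/2}B_i,\qquad X_i=\Sigma_i^{1/2}h_i .$$
Then $I+Z_iZ_i^T=\Sigma_i$ and $\|Z_i\|_2\le1$. The vectors $g_i=\Sigma_i^{-1/2}\eta_i$ are independent standard normal. The admissible proxies are $M=I+\Delta$ with $0\le\Delta\le(\kappa-1)I$. With $R_i=(I+B_i\Delta B_i^T)^{-1}$,
$$T_M=\frac{W(\Delta)}{J(\Delta)^{1/2}},\qquad W(\Delta)=\sum_ig_i^TR_ih_i,\qquad J(\Delta)=\sum_ih_i^TR_ih_i=\mathrm{se}_M^{-2}.\tag{8}$$

If one matrix $B$ is used for $m$ subjects, with $h$ running through the coordinate vectors, these subjects contribute $\operatorname{tr}(\Gamma R)$ to $W$ and $\operatorname{tr}R$ to $J$. Here $\Gamma$ is an $m\times m$ standard Gaussian matrix.

Call a design with a compact set of matrices $\Delta$ a *block of strength $L$* if, for some $J_0>0$, we have $J_0\le J\le4J_0$ on that set and $E\max W\ge LJ_0^{1/2}$. Place $p$ copies of a block on disjoint subjects and disjoint random effects, and let $\Delta$ be block diagonal. The maxima of $W$ add, and $pJ_0\le J\le4pJ_0$. Therefore
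$$E\max|T_M|\ge L\sqrt p/2.\tag{9}$$
Unused random effects and observations can be filled in with zeros.

*Step 2: bounded $\kappa$.* Take $m$ random effects, $B=I_m/\sqrt2$ for $m$ subjects, and $0\le\Delta\le I$. Then $R$ ranges over all symmetric matrices between $\frac23I$ and $I$, so $2m/3\le J\le m$. With $\Gamma_s=(\Gamma+\Gamma^T)/2$ and $\|\cdot\|_*$ the nuclear norm,
$$6E\max W=E\|\Gamma_s\|_*\ge(E\|\Gamma_s\|_F)^2/E\|\Gamma_s\|_2\ge cm^{3/2}.$$
This is a block of strength $cm$. Taking $p=\lfloor q/m\rfloor$ in (9) gives $c\sqrt{qm}$, which proves the theorem when $\kappa$ is below any given absolute constant.

*Step 3: an overlap estimate.* From now on $\kappa$ is large. Replacing $m$ by $\min(m,\lfloor q/2\rfloor)\ge m/3$, we may assume that $2m\le q$. By (9), it suffices to find a block of strength $cm\sqrt{\log\kappa}$ with $2m$ random effects and at most $Cm^3\kappa$ subjects.

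Let $\Xi$ be an $m\times2m$ standard Gaussian matrix. For $\tau\ge1$ and $2m\times m$ matrices $V,V'$ with orthonormal columns, set
$$R_V=\Big(I+\frac\tau m\,\Xi VV^T\Xi^T\Big)^{-1},\qquad f=f(\tau)=\frac{E\operatorname{tr}R_V}{m},\qquad\rho^2=\frac{\|VV^T-V'V'^T\|_F^2}{2m}.$$

**Lemma 4.** *We have $f\ge c\tau^{-2/3}$. If $\rho>0$, then $E\operatorname{tr}(R_VR_{V'})\le5mf\,(\rho^2\tau f)^{-1/4}$.*

*Proof.* The matrix $Y=\Xi V$ is standard Gaussian. For a unit vector $v$, the Sherman–Morrison–Woodbury formula gives
$$v^TR_Vv=\frac1{1+h^TK_vh},\qquad h=Y^Tv,\quad K_v=\Big\{\frac m\tau I+Y^T(I-vv^T)Y\Big\}^{-1}.\tag{10}$$

Take $v$ to be a coordinate vector. Then $h$ is standard normal and independent of $K_v$. One eigenvalue of $K_v$ equals $\tau/m$, and by interlacing the others sum to at most $(\tau/m)\operatorname{tr}R_V$. So $h^TK_vh=(\tau/m)g^2+\chi$, where $g\sim N(0,1)$ is independent of $\chi\ge0$ and $E\chi\le\tau f$. With $b=1+\tau f\le2\tau$, Jensen's inequality gives
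$$f\ge E\frac1{b+\tau g^2}\ge\frac{P(g^2\le b/\tau)}{2b}\ge\frac c{\sqrt{b\tau}} .$$
Thus $\tau f^2(1+\tau f)\ge c$, and the first claim follows.

For the second claim, write $V'=VA+V_\perp S$, where $(V,V_\perp)$ is orthogonal. Then $\|S\|_F^2=m\rho^2$, and $Y'=\Xi V'=YA+\tilde YS$ with $\tilde Y$ standard Gaussian and independent of $Y$. For $z>0$, put
$$K'=\{(m/\tau)I+Y'^TY'\}^{-1},\qquad\mathcal E=\{\operatorname{tr}(SK'S^T)\ge z\}.$$

Condition on $Y$, and let $v$ be a unit eigenvector of $R_V$. Apply (10) to $Y'$, and call the resulting matrix $K'_v$. The vector $\tilde Y^Tv$ is standard normal and independent of $K'_v$. Also $K'_v\ge K'$, so $\mathcal E$ implies $\operatorname{tr}(SK'_vS^T)\ge z$.

Any Gaussian vector $\phi$ with covariance $\Lambda$, whatever its mean, satisfies $Ee^{-t\|\phi\|_2^2}\le(1+2t\operatorname{tr}\Lambda)^{-1/2}$. Integrating against $e^{-t}dt$ gives $E(1+\|\phi\|_2^2)^{-1}\le2(\operatorname{tr}\Lambda)^{-1/2}$. Use this with $\phi=(K'_v)^{1/2}Y'^Tv$, conditionally on $Y$ and $K_v'$. We obtain $E(v^TR_{V'}v\,1_{\mathcal E}\mid Y)\le2/\sqrt z$. Summing over an eigenbasis of $R_V$, weighted by the eigenvalues,
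$$E\{\operatorname{tr}(R_VR_{V'})1_{\mathcal E}\}\le2mf/\sqrt z.\tag{11}$$

Now condition on the singular values of $Y'$. The eigenvectors of $K'$ are uniformly distributed, and $\operatorname{tr}K'=(\tau/m)\operatorname{tr}R_{V'}$. Hence $\operatorname{tr}(SK'S^T)/(\rho^2\operatorname{tr}K')$ is a weighted average, with fixed weights, of the variables $mO_{jk}^2$ for a uniform orthogonal matrix $O$.

Each of these variables satisfies $P(mO_{jk}^2\le x)\le\sqrt x$. If the average is below $x$, at least half of the weight lies on terms below $2x$. By Markov's inequality, this has probability at most $2\sqrt{2x}\le3\sqrt x$. Since $\operatorname{tr}(R_VR_{V'})\le\operatorname{tr}R_{V'}$,
$$E\{\operatorname{tr}(R_VR_{V'})1_{\mathcal E^c}\}\le3\Big(\frac{zm}{\rho^2\tau}\Big)^{1/2}E(\operatorname{tr}R_{V'})^{1/2}\le3mf\Big(\frac z{\rho^2\tau f}\Big)^{1/2}.$$
Add this to (11) and take $z=(\rho^2\tau f)^{1/2}$. ∎

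*Step 4: construction of the block.* Differentiation shows that $E\operatorname{tr}R_V^2=m\{f(\tau)+\tau f'(\tau)\}$. There is a $\tau\in[\kappa^{1/20},\kappa^{1/3}]$ with $-\tau f'(\tau)/f(\tau)\le5/6$. Otherwise, integration would give $f(\kappa^{1/3})\le\kappa^{-17/72}$, whereas Lemma 4 gives $f(\kappa^{1/3})\ge c\kappa^{-16/72}$. Fix this $\tau$, so that $E\operatorname{tr}R_V^2\ge mf/6$.

For $0<\delta<1$, there are at least $(c/\delta)^{m^2}$ subspaces of dimension $m$ in $\mathbb R^{2m}$ with pairwise distances $\rho\ge\delta$ [Szarek (1982), Pajor (1998)]. We can therefore choose a set $\mathcal V$ of $\lceil\tau^{m^2/20}\rceil$ matrices $V$ with pairwise distances at least $\tau^{-1/12}$. For distinct members, $\rho^2\tau f\ge c\tau^{1/6}$. For large $\kappa$, Lemma 4 then gives
$$E\|R_V-R_{V'}\|_F^2\ge mf/4 .$$

Let $B=\Xi/\sqrt{m\tau}$ if $\|\Xi\|_2^2\le m\tau/2$, and $B=0$ otherwise. Let $\Delta_V=\tau^2VV^T$, which is admissible because $\tau^2\le\kappa-1$. Then $(I+B\Delta_VB^T)^{-1}=R_V$, except on an event of probability at most $e^{-c\tau}$. This probability is $o(f)$ as $\kappa\to\infty$, uniformly in $m$.

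Take $K=\lceil Cm^2f^{-2}\log\tau\rceil\le Cm^2\kappa$ independent copies $B_j$ of $B$, and put $R_{j,V}=(I+B_j\Delta_VB_j^T)^{-1}$. The traces and squared Frobenius distances of these matrices lie in $[0,m]$. By Hoeffding's inequality and a union bound, some realization satisfies
$$Kmf/2\le\sum_j\operatorname{tr}R_{j,V}\le2Kmf,\qquad\sum_j\|R_{j,V}-R_{j,V'}\|_F^2\ge Kmf/5$$
for all distinct $V,V'\in\mathcal V$. Fix this realization and use each $B_j$ for $m$ subjects, as in Step 1. Sudakov's inequality gives
$$E\max_{V\in\mathcal V}W(\Delta_V)\ge c(Kmf\log|\mathcal V|)^{1/2}.$$
Since $\log|\mathcal V|\ge m^2(\log\kappa)/400$, this is the required block. ∎

### 5.3. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Suppose that the logarithms of the diagonal entries of two diagonal proxies $M,M'$ differ by at most $\delta\le1$. Then $e^{-\delta}H(M)\le H(M')\le e^\delta H(M)$. The first equality in (3) gives $\|u_{M'}-u_M\|_{H(M)}\le C\delta\,\mathrm{se}_M$. Also $|\log(\mathrm{se}_{M'}/\mathrm{se}_M)|\le\delta/2$. So the standard deviation of $T_M-T_{M'}$ is at most $C\delta$, and it never exceeds 2.

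The cube $[0,\log\kappa]^q$ has a $\delta$-net of size $(1+\delta^{-1}\log\kappa)^q$ in the maximum norm. Dudley's inequality gives the upper bound. For multiples of the identity, the cube is replaced by an interval.

For the lower bound with $\kappa<17$, use Step 2 of Section 5.2 with $m=1$. Otherwise put $K=\lfloor\log_4(\kappa-1)\rfloor\ge2$. In (8), take
$$B_i=(2^{-i},2^{i-K-1}),\qquad h_i=1,\qquad\Delta_k=\operatorname{diag}(4^k,4^{K+1-k}),\qquad1\le i,k\le K.$$
Then $R_i=(1+4^{k-i}+4^{i-k})^{-1}$, so $1/3\le J\le1$. For $k\ne k'$, the coefficient of $g_k$ in $W(\Delta_k)-W(\Delta_{k'})$ is at least $1/7$. By Sudakov's inequality, this block has strength $c\sqrt{\log K}$. Apply (9) with $p=\lfloor q/2\rfloor$. ∎

*Proof of Proposition 2.* Since $H(M)\le\kappa H(M_0)$, we have $\mathrm{se}_M\le\sqrt\kappa\,\mathrm{sd}_M$. The upper bound follows from Theorem 1.

For the lower bound, we use the canonical form of Section 5.2. Let $b=\min(m-1,\lfloor q/2\rfloor)$, and let $p$ be the largest multiple of $b$ not exceeding $q/2$. Then $b\ge m/3$ and $p\ge q/6$. With $\nu=\sqrt{\kappa-1}$ and a $p\times p$ matrix $S$, let
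$$\Delta=\frac12\begin{pmatrix}\nu^2I_p&\nu S\\ \nu S^T&I_p\end{pmatrix}.$$
This is admissible whenever $\|S\|_2\le1$.

Partition $\{1,\dots,p\}$ into groups of size $b$. For each $j\le p$ and each group $\mathcal K$, create one subject. The rows of its matrix $B$ are $e_j^T/\sqrt2$ and $e_{p+k}^T/\sqrt2$ for $k\in\mathcal K$, and its vector $h$ is the first coordinate vector. Denote the corresponding coordinates of $g_i$ by $g^0_{j\mathcal K}$ and $g_{jk}$.

If all entries of $S$ have the same absolute value $x$, then $Rh$ is a positive multiple of $(1,-\nu S_{j\mathcal K}/5)$, with the same multiplier for all subjects. Choose $S_{jk}=-x\operatorname{sgn}(g_{jk})$ with $x=c/\sqrt p$. For small $c$, the event $\|S\|_2\le1$ has probability at least $1/2$, and on it
$$\tilde T_M=\frac{\sum g^0_{j\mathcal K}+(\nu x/5)\sum|g_{jk}|}{p\,(1/b+\nu^2x^2/25)^{1/2}} .$$
The event depends only on the signs of the $g_{jk}$, so it is independent of the right-hand side. Therefore
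$$E\sup_M|\tilde T_M|\ge cp\min(1,\nu x\sqrt b)\ge c\{q\min(q,m\kappa)\}^{1/2}.\qquad∎$$

### 5.4. Proofs of Theorems 3 and 4

Put $P_M^\perp=P_M-P_MX_1A_M^{-1}X_1^TP_M$, so that $0\le P_M^\perp\le I$.

*Proof of Theorem 3.* Apply Theorem 1 to each coefficient in the model with design $X_1$. For $j>s$, apply it also to the coefficient of $x_j$ in the model with design $(X_1,x_j)$. The statistic in the latter case is $x_j^TP_M^\perp\eta/(x_j^TP_M^\perp x_j)^{1/2}$. If $x_j$ lies in the column space of $X_1$, then $x_j^TP_M^\perp\eta=0$ and no bound is needed.

By a union bound, with probability at least $1-\alpha$, every $M\in\mathcal A_\kappa$ satisfies
$$|(A_M^{-1}X_1^TP_M\eta)_j|\le t_n\{(A_M^{-1})_{jj}\}^{1/2}\quad(j\le s),\qquad\|X_2^TP_M^\perp\eta\|_\infty\le t_n\sqrt n.\tag{12}$$

On this event the argument is deterministic, and follows Lv and Fan (2009) and Fan and Li (2012). Let $\bar p(b)$ have entries $p_\lambda'(|b_j|)\operatorname{sgn}(b_j)$. On the cube $\|b-\beta_1\|_\infty\le\delta_M$, we have $|b_j|>a/2$ and hence $\|\bar p(b)\|_\infty\le p_\lambda'(a/2)$. By (12), the continuous map
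$$b\mapsto\beta_1+A_M^{-1}\{X_1^TP_M\eta-n\bar p(b)\}$$
sends this cube into itself. By Brouwer's theorem it has a fixed point $\hat\beta_1$, which is a stationary point of $L_M(\cdot,0)$. Condition 2(A) makes this function strictly convex near $\hat\beta_1$.

Moreover,
$$X_2^TP_M(y-X_1\hat\beta_1)=X_2^TP_M^\perp\eta+nX_2^TP_MX_1A_M^{-1}\bar p(\hat\beta_1).$$
By (12) and Condition 2(B), the maximum norm of this vector is below $np'_\lambda(0+)$. By continuity, $L_M(b_1,b_2)>L_M(b_1,0)$ for all $(b_1,b_2)$ near $(\hat\beta_1,0)$ with $b_2\ne0$. So $(\hat\beta_1,0)$ is a strict local minimizer. ∎

*Proof of Theorem 4.* Start from the design of Theorem 2, with covariate vector $x$. Rescale $x$ so that $\varphi_M=(x^TP_Mx)^{1/2}$ lies in $[1,2]$ for all $M\in\mathcal B$. This does not change $T_M=x^TP_M\eta/\varphi_M$.

Add one subject on which $Z_i$ and $x$ vanish. Let $e_0$ indicate its first observation, and put $\eta_0=e_0^T\eta\sim N(0,1)$. Take $x_1$ proportional to $e_0+x$, with norm $\sqrt n$, and $x_2=\sqrt n\,e_0$. Then
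$$\frac{x_2^TP_M^\perp\eta}{\sqrt n}=\frac{\varphi_M^2\eta_0-\varphi_MT_M}{1+\varphi_M^2},$$
whose absolute value is at least $\frac25|T_M|-|\eta_0|$ on $\mathcal B$.

Let $z=c_0(qm\log\kappa)^{1/2}$. By Theorem 2 and Gaussian concentration, with probability at least $1-2\kappa^{-cqm}$ we have both $\max_{\mathcal B}|T_M|\ge z/2$ and $|\eta_0|\le z/10$. On this event, some $M\in\mathcal B$ satisfies $|x_2^TP_M^\perp\eta|\ge z\sqrt n/10$.

At a local minimizer with $\hat\beta_2=0$ and $|\hat\beta_1|\ge3.7\lambda$, the penalty has zero derivative in the first coordinate. So $\hat\beta_1=A_M^{-1}x_1^TP_My$, and optimality in the second coordinate forces $|x_2^TP_M^\perp\eta|\le n\lambda$. This is impossible when $\sqrt n\lambda<z/10$. ∎
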